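\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Moderate deviations for lattice Coulomb gases]{Moderate deviations for the counting function\\ of lattice Coulomb gases at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
We consider particles on a finite subset of $\Z^d$, $d\ge3$, at most one per site, with Coulomb repulsion and an arbitrary external field. Above a temperature that depends only on the pair potential, we prove a Lee--Yang theorem: the partition function does not vanish when the fugacities lie in a sector, whose opening tends to $\pi$ as the temperature grows. Consequently the number of particles in any set is a sum of independent variables with values in $\{0,1,2\}$. Its variance is at most a constant times the size of the boundary of the set, and it satisfies a central limit theorem and a moderate deviation principle whenever the variance diverges. For the lattice one-component plasma at these temperatures and dilated smooth domains, we establish both moderate deviation regimes predicted by Jancovici, Lebowitz and Manificat. The main tool is the eigenvalue counting function of random unitary matrices.}
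\end{quote}

\section{Introduction}

For a determinantal point process with a Hermitian kernel, the number of points in a set is a sum of independent Bernoulli variables \cite{HKPV}. The Central Limit Theorem (CLT) of Costin, Lebowitz and Soshnikov \cite{CL,So} therefore holds as soon as the variance diverges. D\"oring and Eichelsbacher \cite{DE} obtained a moderate deviation principle (MDP) from the same single hypothesis, and built their results on Wigner matrices upon it. No regularity of the set or of the confining potential is needed. In the language of statistical mechanics, this covers logarithmic gases on the line and in the plane at inverse temperature $2$. For intervals, the Bernoulli representation was recently extended to $\beta$-ensembles on the line \cite{Ind}.

In this paper we prove a theorem of the same generality for Coulomb gases in dimension $d\geq3$, on the lattice and at high temperature. These gases have no determinantal structure, their particles cannot be ordered, and their interaction is not summable.

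Fix $d\ge3$. Let $g$ be either the Newtonian potential or the lattice Green function,
$$
g(x)=\frac{\Gamma(d/2-1)}{4\pi^{d/2}}\,|x|^{2-d}
\qquad\text{or}\qquad
g(x)=\int_{[-\pi,\pi]^d}\frac{e^{ik\cdot x}}{\sum_i(2-2\cos k_i)}\,\frac{dk}{(2\pi)^d}.
$$

\noindent{\bf Coulomb condition $(C)$:} A real symmetric function $v$ on pairs of distinct points of $\Z^d$ satisfies condition $(C)$ if, for one of these two choices of $g$,
$$
\sup_x\sum_{y\ne x}|v(x,y)-g(x-y)|<\infty .
$$

For a finite set $\Lambda\subset\Z^d$, an integer $0\le n\le|\Lambda|$ and an inverse temperature $\beta>0$, put
$$
Z_n(z)=\sum_{S\subset\Lambda,\ |S|=n}\exp\Bigl(-\beta\sum_{\{x,y\}\subset S}v(x,y)\Bigr)z^S,
\qquad z^S=\prod_{x\in S}z_x .
$$
The {\it Coulomb gas} in the external field $V:\Lambda\to\R$ is the random set $S$ whose law is proportional to the summand at $z_x=e^{-V(x)}$. Its {\it counting function} is $N_D=|S\cap D|$, for finite $D\subset\Z^d$. We write $\V$ for the variance, and $\partial D$ for the set of nearest neighbour bonds of $\Z^d$ with exactly one end in $D$.

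A sequence of real random variables $X_m$ satisfies an MDP with speed $s_m\to\infty$ and rate function $I$ if, for every Borel set $B$, all limit points of $s_m^{-1}\log P(X_m\in B)$ lie between $-\inf_{B^\circ}I$ and $-\inf_{\overline B}I$. The notation $a\ll b$ means $a/b\to0$.

Much of what is expected of $N_D$ comes from physics. Martin and Yalcin \cite{MY} deduced from clustering assumptions that charge fluctuations in large regular domains are Gaussian, with a variance proportional to the surface. Jancovici, Lebowitz and Manificat \cite{JLM} predicted that, in a ball of radius $R$, an excess of $k$ particles has a probability whose logarithm is of order
\begin{equation}\label{jlm}
-\frac{k^2}{R^{d-1}}\ \text{ if }\ R^{\frac{d-1}2}\ll k\ll R^{d-1},
\qquad
-\frac{k^3}{R^{2d-2}}\ \text{ if }\ R^{d-1}\ll k\ll R^d .
\end{equation}
This is known for the Ginibre ensemble, see \cite{FL} and the references there. It has also been studied for the hierarchical model of \cite{Ch}, see \cite{NY}. For the planar gas at other temperatures we refer to \cite{Le,BL}. For $d\ge3$ there are local laws \cite{AS}; an averaged variance bound of order $R^2\log R$ for $d=3$ is reviewed in \cite{Per}.

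The results closest to ours are the proofs of Debye screening by Brydges, Federbush and Imbrie \cite{Br,BF,Im}. They treat homogeneous grand canonical systems at weak coupling, with suitable boundary conditions, by cluster expansions. Our first result is uniform in the domain, the density and the external field.

\begin{theorem}\label{LY}
Let $d\ge3$ and let $v$ satisfy condition $(C)$. There are $\beta_0,C_0>0$, depending only on $v$, such that for $0<\beta\le\beta_0$, every finite $\Lambda$ and every $0\le n\le|\Lambda|$,
$$
Z_n(z)\neq0\qquad\text{if } z_x\ne0 \text{ and } |\arg z_x|<\frac\pi2-C_0\sqrt\beta\ \text{ for all }x\in\Lambda .
$$
\end{theorem}

We always take $\beta_0\le1$ so small that this angle exceeds $\pi/3$. Our main theorem is the analogue of the determinantal results above, together with a surface law.

\begin{theorem}\label{main}
Let $d\ge3$, let $v$ satisfy condition $(C)$ and let $0<\beta\le\beta_0$. For all $\Lambda,n,V$ and $D$ the following holds.

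{\bf(1)} $N_D$ is distributed as a sum of independent variables with values in $\{0,1,2\}$.

{\bf(2)} With $C$ depending only on $v$, we have $\V(N_D)\le C|\partial D|/\beta$ and, for $k>0$,
$$
P\bigl(|N_D-\E N_D|\ge k\bigr)\le2\exp\Bigl(-\frac{\beta k^2}{2C|\partial D|}\Bigr).
$$

{\bf(3)} Along any sequence of data $(\Lambda,n,V,D)$ with $\sigma_m^2:=\V(N_D)\to\infty$, the variables $(N_D-\E N_D)/\sigma_m$ converge in distribution to $N(0,1)$. If $1\ll a_m\ll\sigma_m$, then $(N_D-\E N_D)/(a_m\sigma_m)$ satisfies an MDP with speed $a_m^2$ and rate function $x^2/2$.
\end{theorem}

\begin{remark}
The field may be any realization of a random potential, as in a Coulomb glass. The set $\Lambda$ may lie in a coordinate subspace, so the planar lattice gas with interaction $1/|x|$ is included. Some restriction on the temperature is to be expected, since the lattice Coulomb gas orders at low temperature \cite{FILS}. We do not treat continuum gases.
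\end{remark}

The {\it one-component plasma} is the gas in a neutralizing background, that is,
\begin{equation}\label{ocp}
V(x)=-\beta\,\frac n{|\Lambda|}\sum_{y\in\Lambda\setminus\{x\}}v(x,y).
\end{equation}
Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary, and let $\Omega'$ be a bounded open neighbourhood of $\overline\Omega$. Put $D_R=R\Omega\cap\Z^d$, and let $A_R$ be the surface area of $R\Omega$.

\begin{theorem}\label{JLM}
Let $d\ge3$, let $v$ satisfy condition $(C)$ and fix $0<\beta\le\beta_0$. Consider the one-component plasma with $n_R$ particles in a finite set $\Lambda_R\supset R\Omega'\cap\Z^d$, where $n_R/|\Lambda_R|\to\alpha\in(0,1)$ as $R\to\infty$. Then $\sigma_R^2:=\V(N_{D_R})$ is of exact order $R^{d-1}$. For either sign, the quantity $-\log P\bigl(\pm(N_{D_R}-\E N_{D_R})\ge k_R\bigr)$ is asymptotically equivalent to
$$
\begin{cases}
\dfrac{k_R^2}{2\sigma_R^2}&\text{if } R^{(d-1)/2}\ll k_R\ll R^{d-1},\\[3mm]
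\dfrac{\beta\,k_R^3}{6\alpha(1-\alpha)A_R^2}&\text{if } R^{d-1}\ll k_R\ll R^d .
\end{cases}
$$
\end{theorem}

We know of no earlier proof of \eqref{jlm} for a non-hierarchical Coulomb gas in dimension $d\ge3$. We do not determine whether $\sigma_R^2/R^{d-1}$ converges.

The idea behind Theorem \ref{LY} is the following. On a graph, the Coulomb weight of a charge distribution $q$ is a Gaussian integral over the real flows with divergence $q$. Summing over integer flows instead gives the Villain model, which has a Lee--Yang theorem; see \cite{NW} for this result and its history, and \cite{LS} for the general method. To pass from integer to real flows, one has to add a uniformly distributed fractional circulation around each short cycle. We do this by adding along the cycle the difference of the eigenvalue counting functions of two Haar unitary matrices. This operation respects the Lee--Yang property. The mean value of the added function is uniform modulo $1$. The rest of it is asymptotically Gaussian, and only changes the resistances slightly.

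Section 2 carries this out on finite graphs. In Section 3 we pass to $\Z^d$, correct the change of the resistances and prove Theorem \ref{LY}. Section 4 contains the proof of Theorem \ref{main}, and Section 5 that of Theorem \ref{JLM}.

\section{Stability for Coulomb gases on finite graphs}

We call a Laurent polynomial {\it stable} if it is identically zero, or has no zero with all variables in the open right half-plane. Products of stable polynomials are stable. By Hurwitz's theorem, so are limits of stable polynomials of bounded degree. The coefficient of a given power of one variable is stable in the other variables: clear the denominator, differentiate using the Gauss--Lucas theorem, and let the variable tend to $0$.

Consider a finite connected graph. Each bond $e$ is oriented and identified with an interval of length $r_e>0$. Let $\mathcal H$ be the real $L^2$-space of the union of these intervals. A {\it flow} is an element $j\in\mathcal H$ which is constant on each bond, and $\dv j(x)$ is the net flow out of the vertex $x$.

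Let $\mathcal P$ be a family of oriented simple cycles whose unit flows span the divergence-free flows. Parametrize $P\in\mathcal P$ by arc length, starting at a vertex, and let $\ell_P$ be its length. Let $\iota_P:L^2(\R/\ell_P\Z)\to\mathcal H$ be extension by zero, with a change of sign on the bonds that $P$ traverses backwards. Let $\Sigma_P$ be the operator which annihilates constants and multiplies $e^{2\pi iks/\ell_P}$, $k\neq0$, by $\ell_P/(4\pi^2|k|)$. It is Hilbert--Schmidt, with kernel $-\frac1{2\pi^2}\log|2\sin(\pi(s-s')/\ell_P)|$. For a function $q$ on the vertices with sum zero, define
\begin{equation}\label{Q}
\Gamma=2\sum_{P\in\mathcal P}\iota_P\Sigma_P\iota_P^*,\qquad
Q(q)=\min_{\dv j=q}\la j,(1+\beta\Gamma)^{-1}j\ra ,
\end{equation}
the minimum being taken over flows.

\begin{theorem}\label{graph}
Suppose that every cycle of $\mathcal P$ has length at most $\ell_*$ and shares a bond with at most $\kappa$ cycles of $\mathcal P$, itself included. There is $\beta_1=\beta_1(\ell_*,\kappa)>0$ such that for $0<\beta\le\beta_1$, any vertices $o,x_1,\dots,x_p$, not necessarily distinct, and any $n\le p$, the polynomial
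$$
\sum_{S\subset\{1,\dots,p\},\ |S|=n}e^{-\frac\beta2Q(q_S)}z^S,\qquad q_S=\sum_{i\in S}\delta_{x_i}-n\delta_o,
$$
is stable.
\end{theorem}

We first collect what we need about a Haar distributed matrix $U\in U(N)$. Write $t_k=\Tr U^k$, and let $\zeta_1,\zeta_2,\dots$ be independent standard complex Gaussian variables. The statistic in (3) and (4) also occurs in \cite{Bo}.

\begin{lemma}\label{cue}
Let $A_{N,M}=\sum_{k>M}k^{-2}\bigl(|t_k|^2-\min(k,N)\bigr)$.

{\bf(1)} As $N\to\infty$, $(\det U,t_1,\dots,t_M)$ converges in distribution to $(\omega,\zeta_1,\dots,\sqrt M\zeta_M)$, where $\omega$ is uniform on the unit circle and independent of the $\zeta_k$.

{\bf(2)} $\E e^{\Tr\varphi(U)}\le\exp\bigl(\sum_{k\ge1}k|\hat\varphi_k|^2\bigr)$ for real $\varphi\in H^1$ with mean zero.

{\bf(3)} $\sup_N\E A_{N,M}^2\le C/M$ for $M\ge1$.

{\bf(4)} There is $t_*>0$ such that $\sup_N\E e^{-tA_{N,0}}<\infty$ for $0\le t\le t_*$.
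\end{lemma}

\begin{proof}
By \cite[Theorem 2.1]{DiE}, $\E t_k\overline{t_l}=\delta_{kl}\min(k,N)$. By the same theorem, the moment $\E\prod t_k^{a_k}\overline{t_k}^{\,b_k}$ equals that of the variables $\sqrt k\zeta_k$ when $\sum ka_k$ and $\sum kb_k$ are at most $N$. If a nonzero power of $\det U$ is inserted, the moment vanishes for large $N$, by invariance under $U\mapsto e^{i\gamma}U$. This gives (1).

The left side of (2) is a Toeplitz determinant. It increases with $N$, and converges to the right side by the strong Szeg\H o theorem, see \cite[Chapters 2 and 6]{Si}.

For (3), the covariance of $|t_k|^2$ and $|t_l|^2$ is $\delta_{kl}\min(k,N)^2$ plus the joint cumulant of $t_k,t_{-k},t_l,t_{-l}$. This cumulant vanishes if $k+l\le N$. The eigenvalues form a determinantal process whose kernel $K_N$ is a projection of rank $N$. So the cumulant is a fixed linear combination of traces of products of $K_N$ and unitary multiplication operators \cite{So}, and is always $O(N)$. Hence
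$$
\E A_{N,M}^2\le\sum_{k>M}k^{-2}+CN\sum_{k>M}k^{-2}\sum_{l>N/2}l^{-2}\le C'/M .
$$

For (4), let $\theta$ be the real Gaussian function on $\R/\Z$ with $\hat\theta_0=0$ and $\hat\theta_k=\sqrt t\,\zeta_k/k$ for $k\geq1$. Let $T$ be the $N\times N$ Toeplitz matrix with symbol $e^{i\theta}$. Gaussian integration and Heine's identity give $\E\exp(-t\sum_{k\ge1}|t_k|^2/k^2)=\E\det T$. With $\delta=\theta(x)-\theta(y)$,
$$
|\det T|^2\le\exp(\Tr T^*T-N)=\exp\Bigl(-\iint(1-\cos\delta)|K_N(x,y)|^2dx\,dy\Bigr).
$$
Put $\psi(\delta)=\min(|\delta|,\delta^2)$, so that $2(1-\cos\delta)\ge\delta^2-\psi(\delta)^2$. We have $\iint\delta^2|K_N|^2=4\sum_{k\ge1}\min(k,N)|\hat\theta_k|^2$ and $|K_N(x,y)|\le1/|\sin\pi(x-y)|$. Therefore
$$
\E e^{-tA_{N,0}}\le\E\exp\Bigl(-\sum_{k\geq1} b_k(|\zeta_k|^2-1)+\frac{\Psi^2}4\Bigr),\qquad
\Psi^2=\iint\frac{\psi(\delta)^2\,dx\,dy}{\sin^2\pi(x-y)},
$$
where $b_k=t\min(k,N)/k^2\le t/k$. We apply the Cauchy--Schwarz inequality. The first factor is bounded, since $\E e^{-2b(|\zeta_k|^2-1)}\le e^{2b^2}$ for $b\ge0$.

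For the second factor, $\E\delta^2\le Ct\,{\rm dist}(x,y)$ implies $\E\Psi^2<\infty$. Moreover $\psi$ is $2$-Lipschitz and $\iint\delta^2/\sin^2\pi(x-y)=8\sum_{k\ge1}k|\hat\theta_k|^2$. So $\Psi$ is $\sqrt{32t}$-Lipschitz under $\ell^2$-translations of $(\zeta_k)$. By Gaussian concentration, $\E e^{\Psi^2/2}<\infty$ for small $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{graph}]
Take independent Haar matrices $U_P,U_P'\in U(N)$, $P\in\mathcal P$. Identify an eigenvalue $e^{2\pi is/\ell_P}$ with the point $s\in[0,\ell_P)$ of $P$. Let $h_P(s)$ be the number of eigenvalues of $U_P$ in $[0,s]$ minus that of $U'_P$, and put
$$
W_N(q)=\E\sum_{j\text{ integer flow},\ \dv j=q}\exp\Bigl(-\frac\beta2\Bigl\|j+\sum_P\iota_Ph_P\Bigr\|^2\Bigr).
$$
The sum over $j$ is a bounded continuous function of $\sum_P\iota_Ph_P\in\mathcal H$.

{\it Step 1: $\sum_{|S|=n}W_N(q_S)z^S$ is stable.}
Cut each bond into $m$ equal segments, and attach a variable $u_a$ to each node $a$ of the subdivided graph. Move every eigenvalue to the nearest node of its cycle. Let $T_P(u)$ be the expectation of the product of the $u_a$ over the displaced eigenvalues of $U_P$. By Heine's identity this is the determinant of a Toeplitz matrix whose symbol takes the values $u_a$. If these have positive real part, the matrix has positive definite Hermitian part. So $T_P(u)$ and $T_P(1/u)$ are stable.

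For a segment $(a,b)$ of length $r$ put $\tau=e^{-\beta r/2}$. Jacobi's triple product identity reads
$$
\vartheta_{ab}(u):=\sum_{k\in\Z}\tau^{k^2}\Bigl(\frac{u_b}{u_a}\Bigr)^k
=\prod_{l\ge1}(1-\tau^{2l})\Bigl(1+\tau^{2l-1}\frac{u_b}{u_a}\Bigr)\Bigl(1+\tau^{2l-1}\frac{u_a}{u_b}\Bigr).
$$
The partial products are stable and converge uniformly on the unit torus. Hence the constant term in $u$ of
$$
u_o^{-n}\prod_{i=1}^p(1+z_iu_{x_i})\prod_PT_P(u)T_P(1/u)\prod_{(a,b)}\vartheta_{ab}(u)
$$
is a stable polynomial in $z$.

The last product is the sum of $e^{-\beta\|E\|^2/2}\prod_au_a^{-\dv E(a)}$ over the integer flows $E$ on the subdivided graph. Define $h_P^{(m)}$ like $h_P$, from the displaced eigenvalues. The constant term imposes $|S|=n$ and $\dv(E-\sum_P\iota_Ph_P^{(m)})=q_S$. Since $q_S$ vanishes at the new nodes, $E-\sum_P\iota_Ph_P^{(m)}$ is an integer flow on the original graph. So the coefficient of $z^S$ is $W_N(q_S)$ with $h_P^{(m)}$ in place of $h_P$. Now let $m\to\infty$ and use dominated convergence.

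{\it Step 2: Convergence in distribution.}
Write $h_P=a_P+f_P-f_P'$, where $a_P$ is the mean value of $h_P$,
$$
f_P(s)=\sum_{k\ne0}\frac{\Tr U_P^{-k}}{2\pi ik}\,e^{2\pi iks/\ell_P},
$$
and $f_P'$ is defined in the same way from $U_P'$. Then $e^{2\pi ia_P}=\det U_P'/\det U_P$. Let $X=\sum_P\iota_P(f_P-f_P')$ and $Y=\|X\|^2-\E\|X\|^2$, and let $\Pi$ be the orthogonal projection onto the flows. By Pythagoras' theorem,
\begin{equation}\label{renorm}
e^{\frac\beta2\E\|X\|^2}W_N(q)=\E\Bigl[\Theta_q(a,\Pi X)\,e^{\frac\beta2\|\Pi X\|^2-\frac\beta2Y}\Bigr].
\end{equation}
Here $\Theta_q(a,y)=\sum_j\exp(-\frac\beta2\|j+\sum_Pa_P\iota_P1+y\|^2)$ is bounded and continuous, and depends on the $a_P$ only modulo $1$.

Let $\Xi_N=(a\bmod1,\Pi X,Y)$. Define $\Xi_{N,M}$ in the same way, keeping only the modes $|k|\le M$ in all $f_P,f_P'$. By Lemma \ref{cue}(1), $\Xi_{N,M}$ converges in distribution as $N\to\infty$ to a variable $\Xi_{\infty,M}$. In this limit the $a_P$ are independent and uniform. The variable $X$ becomes an independent centred Gaussian vector, whose covariance $\Gamma_M$ is the corresponding truncation of $\Gamma$.

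The variable $Y$ is a sum of diagonal and mixed terms. There is one diagonal term $\frac{\ell_P}{2\pi^2}A_{N,0}$ for each matrix. There is one mixed term $\pm2\la\iota f,\tilde\iota\tilde f\ra$ for each pair of distinct matrices whose cycles share a bond. Truncation changes a diagonal term by $O(M^{-1/2})$ in $L^2$, by Lemma \ref{cue}(3). The covariance operator of $f_P$ is at most $\Sigma_P$, and that of its discarded part has Hilbert--Schmidt norm $O(M^{-1/2})$. The second moment of the inner product of two independent centred vectors is at most the product of the Hilbert--Schmidt norms of their covariances. So the mixed terms and $\Pi X$ also change by $o(1)$ in $L^2$ as $M\to\infty$, uniformly in $N$.

The same estimates hold for the Gaussian variables. Hence $\Xi_N$, as $N\to\infty$, and $\Xi_{\infty,M}$, as $M\to\infty$, converge in distribution to the same limit.

{\it Step 3: Uniform integrability.}
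It suffices to bound $\E e^{2\beta\|\Pi X\|^2}$ and $\E e^{-2\beta Y}$ uniformly in $N$. The bounds may depend on the graph, but the range of $\beta$ may not.

Suppose that a random vector $f$ satisfies $\E e^{\la b,f\ra}\le e^{\la b,\Sigma b\ra/2}$ for all $b$. Gaussian linearization and monotone convergence then give
\begin{equation}\label{sg}
\E e^{\la f,Bf\ra/2}\le\det(1-\Sigma^{1/2}B\Sigma^{1/2})^{-1/2}
\end{equation}
for compact $B\ge0$, provided that $\Sigma^{1/2}B\Sigma^{1/2}$ is trace class with norm less than $1$. By Lemma \ref{cue}(2) this applies to $f_P$ with $\Sigma_P$, and to $X$ with $\Gamma$. Since $\|\Gamma\|\le\kappa\ell_*$, the first expectation is bounded when $4\beta\kappa\ell_*<1$.

Each matrix enters at most $2\kappa$ terms of $Y$. So the terms can be divided into $4\kappa$ classes, each consisting of independent variables. By H\"older's inequality it is enough to bound $\E e^{-8\kappa\beta y}$ for a single term $y$. For a diagonal term we use Lemma \ref{cue}(4). For a mixed term we first integrate over $\tilde f$, using Lemma \ref{cue}(2). Then we apply \eqref{sg} with $B=(16\kappa\beta)^2\iota^*\tilde\iota\,\tilde\Sigma\,\tilde\iota^*\iota$. The trace is finite because $\Sigma$ and $\tilde\Sigma$ are Hilbert--Schmidt. In both cases we only need $\kappa\ell_*\beta$ to be small.

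The same bounds hold for $\Xi_{\infty,M}$, uniformly in $M$. For its diagonal terms we use $\E e^{-2b(|\zeta_k|^2-1)}\le e^{2b^2}$ directly.

{\it Step 4: The limit.}
The unit flows of the cycles span the divergence-free flows. Hence, for independent uniform $a_P$, the flow $\sum_Pa_P\iota_P1$ is uniform on the torus of real divergence-free flows modulo integer ones. Averaging over $a$ therefore turns the sum over $j$ into an integral over all real flows with divergence $q$. Integrating over the Gaussian vector as well, we find that \eqref{renorm} converges to
$$
\lim_{M\to\infty}\frac{e^{\frac\beta2\Tr\Gamma_M}}{\det(1+\beta\Gamma_M)^{1/2}}\int_{\dv j=q}e^{-\frac\beta2\la j,(1+\beta\Gamma_M)^{-1}j\ra}\,dj .
$$
Since $\Gamma_M\to\Gamma$ in Hilbert--Schmidt norm, the prefactor has a finite positive limit. The integral tends to $e^{-\beta Q(q)/2}$ times a positive constant that does not depend on $q$. The theorem now follows from Step 1.
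\end{proof}

\section{Universality of the zero-free sector}

From now on $C,c>0$ denote constants depending only on $v$, unless stated otherwise. We first construct, for each small $\beta$, one potential of Coulomb type whose partition functions are exactly stable. Then we show that a summable change of the potential costs only a small angle.

Join each $x\in\Z^d$ to $x+b$ for all $b$ in the three sets
$$
\mathcal B_1=\{\pm e_i\},\qquad\mathcal B_2=\{\pm2e_i\},\qquad\mathcal B_3=\{\pm1\}^d .
$$
For $\gamma=(\gamma_1,\gamma_2,\gamma_3)$, give these bonds the conductances $1/r_e=\gamma_1$, $\gamma_2/4$ and $2^{1-d}\gamma_3$, respectively. With $p(k)=\sum_ik_i^4$, the Laplacian of this network has the symbol
\begin{equation}\label{symb}
(\gamma_1+\gamma_2+\gamma_3)|k|^2-\frac{\gamma_1+4\gamma_2-2\gamma_3}{12}\,p(k)-\frac{\gamma_3}4|k|^4+O(|k|^6).
\end{equation}
If $g$ is the Newtonian potential, put $a=0$ and $\gamma^*=(\frac13,\frac16,\frac12)$. If $g$ is the lattice Green function, put $a=\frac1{12}$ and $\gamma^*=(\frac13,\frac13,\frac13)$. In both cases the symbol at $\gamma^*$ has the form
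\begin{equation}\label{form}
\varepsilon(k)=|k|^2-a\,p(k)-b|k|^4+O(|k|^6)
\end{equation}
for some $b\in\R$. Let $L^*\geq0$ be the Laplacian with parameters $\gamma^*$, and let $g^*$ be its Green function.

\begin{lemma}\label{wiener}
Let $\varepsilon$ be a smooth even function on the torus which satisfies \eqref{form}, and $\varepsilon(k)\ge c|k|^2$ on $[-\pi,\pi]^d$. Let $G(x)$ be the Fourier coefficients of $1/\varepsilon$. Then $\sum_{x\ne0}|G(x)-g(x)|$ is bounded in terms of $c$ and finitely many derivatives of $\varepsilon$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth cutoff, supported in $|k|<1$ and equal to $1$ near $0$. The function
$$
\psi=1/\varepsilon-\chi\cdot\bigl(|k|^{-2}+a\,p(k)|k|^{-4}\bigr)-b
$$
is smooth away from $0$, and its derivatives of order $m\ge0$ are $O(|k|^{2-m})$. In a smooth dyadic decomposition, the piece of $\psi$ at scale $2^{-l}$ therefore has Fourier coefficients of $\ell^1$-norm $O(4^{-l})$. So, up to a summable sequence, $G$ depends only on $a$.

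For $a=\frac1{12}$ we apply this also to the nearest neighbour symbol. For $a=0$ we note that the Fourier transform of $(1-\chi)|k|^{-2}$ on $\R^d$ decays faster than any power at infinity. So the Fourier coefficients of $\chi|k|^{-2}$ differ summably from the Newtonian potential.
\end{proof}

In particular condition $(C)$ holds with $g^*$ in place of $g$. We will also use the following standard fact about our network. Let $q$ be finitely supported with sum zero. Then
\begin{equation}\label{dense}
\text{the finitely supported flows are dense in }\{j\in\ell^2:\dv j=q\}.
\end{equation}
Indeed, a divergence-free $\ell^2$ flow orthogonal to all finite cycles is the gradient of a function that is harmonic on the unweighted graph. The increments of this function in each direction are harmonic and square summable, hence zero.

\begin{proposition}\label{exact}
For all sufficiently small $\beta$ there is an even function $G=G_\beta$ on $\Z^d$ with $\|G-g^*\|_1\le C$ such that, for all $x_1,\dots,x_p\in\Z^d$ and $n\le p$, the polynomial
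$$
\sum_{|S|=n}\exp\Bigl(-\beta\sum_{\{i,j\}\subset S}G(x_i-x_j)\Bigr)z^S
$$
is stable.
\end{proposition}

\begin{proof}
Let $\gamma$ range over a small closed neighbourhood of $\gamma^*$. Let $\mathcal P$ consist of all simple cycles with at most $d+1$ bonds, each with one orientation. The cycles inside a box span its divergence-free flows. Indeed, every long bond closes such a cycle with a nearest neighbour path in the box, and the unit squares span the nearest neighbour cycles. So Theorem \ref{graph} applies to all boxes, with a common $\beta_1$.

On the infinite network, \eqref{Q} defines a bounded operator $\Gamma$ and a form $Q$, the minimum being over $\ell^2$ flows. The operators $\Gamma_B$ of the boxes $B$ increase strongly to $\Gamma$. Thus $Q_B(q)\ge Q(q)$, and \eqref{dense} gives $Q_B(q)\to Q(q)$. So the conclusion of Theorem \ref{graph} holds for $Q$.

For flows write $\la j,(1+\beta\Gamma)^{-1}j\ra=\sum_{e,e'}\mathcal R_{ee'}j_ej_{e'}$. Then
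$$
\mathcal R_{ee'}=r_e\delta_{ee'}+\sum_{m\ge1}(-\beta)^m\la1_e,\Gamma^m1_{e'}\ra .
$$
The $m$-th term is at most $(C\beta)^m$, vanishes if ${\rm dist}(e,e')>Cm$, and is continuous in $\gamma$. Here the distance of two bonds is that of their midpoints. For small $\beta$ the series converges in the Banach algebra with norm $\sup_e\sum_{e'}|\mathcal R_{ee'}|\exp({\rm dist}(e,e'))$. In this algebra $\mathcal R^{-1}={\rm diag}(1/r_e)+O(\beta)$, continuously in $\gamma$.

The operator $\dv\mathcal R^{-1}\dv^*$ does not depend on the orientations, and commutes with the symmetries of $\Z^d$. Its symbol $\varepsilon$ is smooth and vanishes at $0$. It is at least \eqref{symb}, because $\Gamma\ge0$, and it differs from \eqref{symb} by $O(\beta)$ in every $C^m$-norm. By symmetry,
$$
\varepsilon(k)=A_1|k|^2-A_2\,p(k)-b|k|^4+O(|k|^6),
$$
where $A_1,A_2$ are continuous in $\gamma$ and lie within $O(\beta)$ of the coefficients in \eqref{symb}. For $\gamma_1=\frac13$, those two coefficients form an invertible affine function of $(\gamma_2,\gamma_3)$. By Brouwer's fixed point theorem there is $\gamma=\gamma^*+O(\beta)$ with $(A_1,A_2)=(1,a)$.

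For this $\gamma$, let $G$ be the Green function of $\varepsilon$. Lemma \ref{wiener} gives $\|G-g^*\|_1\le C$. The minimum in \eqref{Q} is attained at $j=\mathcal R^{-1}\dv^*(G*q)$, because $\ell^2$ gradients are orthogonal to divergence-free flows by \eqref{dense}. Hence $Q(q)=\la q,G*q\ra$, and
$$
\tfrac12Q(q_S)=\sum_{\{i,j\}\subset S}G(x_i-x_j)-n\sum_{i\in S}G(x_i-o)+\text{const}.
$$
The linear term is absorbed by multiplying the $z_i$ by positive numbers.
\end{proof}

The next lemma combines a Dobrushin-type induction, as in \cite{SS}, with the contraction method of Asano and Ruelle \cite{As,Ru}.

\begin{lemma}\label{pert}
Let $\sum_{S\subset I}c_Sz^S$ be stable and not identically zero, and let $0<\delta<1$. Let $J$ be real and symmetric with $\sum_{j\ne i}|J_{ij}|\le\delta^2/16$ for all $i$, and put $b_S=\exp(-\sum_{\{i,j\}\subset S}J_{ij})$. Then $\sum_Sb_Sc_Sz^S\ne0$ if all $z_i\neq0$ and $|\arg z_i|<\arccos\delta$.
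\end{lemma}

\begin{proof}
For $I'\subset I$ let $B_{I'}(w)=\sum_{S\subset I'}b_Sw^S$. Fix $w$ with all $|1+w_i|>\delta$. We claim that, for real $t_i$ with $|t_i|\le\sum_{j\notin I'}|J_{ij}|$,
$$
B_{I'}(we^t)\ne0\qquad\text{and}\qquad|\partial_{t_i}\log B_{I'}(we^t)|\le3/\delta\quad(i\in I').
$$
We use induction on $|I'|$. For $i\in I'$ we have
$$
B_{I'}(we^t)=B_{I'\setminus i}(we^t)(1+w'),\qquad w'=w_ie^{t_i+\eta}.
$$
Here $\eta$ is the increment of $\log B_{I'\setminus i}$ along the segment from $t$ to $t-J_{i\cdot}$. The induction hypothesis applies on this segment, so $|t_i+\eta|\le(1+3/\delta)\delta^2/16\le\delta/4$. This forces $|1+w'|>\delta/2$. The derivative in the claim equals $w'/(1+w')$, so the claim follows.

Thus $B_I$ has no zero with all $w_i$ in $W=\{w:|1+w|>\delta\}\cup\{\infty\}$. Here evaluation at $w_i=\infty$ means taking the coefficient of $w_i$.

Fix $z$ as in the lemma. The half-plane $H_i=\{u:{\rm Re}(z_iu)>0\}$ contains the compact set $K=\{y:|1-1/y|\le\delta\}$. The product $B_I(w)\sum_Sc_Sz^Su^S$ has no zero with $u_i\in H_i$ and $w_i\in W$. As a function of one pair $(u,w)=(u_i,w_i)$, it has the form
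$$
F(u,w)=F_0+F_1u+F_2w+F_3uw .
$$
Replacing this by $F_0+F_3$, for each $i$ in turn, produces $\sum_Sb_Sc_Sz^S$. So it remains to show that $F_0+F_3\ne0$ whenever $F$ has no zero on $H_i\times W$.

Suppose that $F_3=-F_0$. Then $yF(u,-1/y)=F_0(u+y)+F_1uy-F_2$ is symmetric in $u$ and $y$. Fix $u\in H_i\setminus K$. The expression is nonzero for $y\notin K\cup\{0\}$ by hypothesis, and for $y\in K$ by symmetry. Also $F(u,0)\ne0$. So the affine function $F(u,\cdot)$ has no zero in $\C$, and is constant. This contradicts the hypothesis at $w=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{LY}]
Apply Lemma \ref{pert} to the polynomial of Proposition \ref{exact}, with $J_{xy}=\beta(v(x,y)-G(x-y))$. The absolute row sums of $J$ are at most $C\beta$, so we can take $\delta=4\sqrt{C\beta}$.
\end{proof}

\begin{remark}\label{test}
The same proof allows one additional site $*$, placed at any $y\in\Z^d$, possibly in $\Lambda$, which interacts with $x\in\Lambda$ through $g^*(x-y)$. We choose $\beta_0$ and $C_0$ so that this case is covered.
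\end{remark}

\section{Moderate deviations and the surface law}

Let $\beta\le\beta_0$ and, to avoid trivial cases, $0<n<|\Lambda|$. Write $\rho_{n,V}(x)=P(x\in S)$ for the density, extended by zero outside $\Lambda$. The zero-free sector implies that the response of the gas to a unit charge has bounded total variation.

\begin{lemma}\label{screen}
{\bf(1)} Conditioning on the state of one site, or changing $V$ at one site, changes the density by at most $5$ in $\ell^1$.

{\bf(2)} There is a positive integer $m_0=m_0(d)$ such that, for all finitely supported $F:\Z^d\to\Z$,
$$
\|\rho_{n,V-\beta m_0F}-\rho_{n,V}\|_1\le4m_0\|L^*F\|_1 .
$$
\end{lemma}

\begin{proof}
Write $Z_n=Z^0+z_xZ^1$, where $Z^0$ and $Z^1$ are the partition functions of the two conditioned gases on $\Lambda\setminus\{x\}$. For real $f$ with $\|f\|_\infty\le1$ and complex $|t|<1$, put $z_y=e^{-V(y)+tf(y)}$. By Theorem \ref{LY}, none of $Z^0$, $Z^1$ and $Z^0+z_xZ^1$ with $z_x>0$ vanishes. So $\log(Z^1/Z^0)$ maps the unit disc into the strip $\{|{\rm Im}|<\pi\}$, and is real at $t=0$. By the Schwarz lemma its derivative at $0$ has modulus at most $4$. This derivative is the difference of the two conditional means of $\sum_{y\in S\setminus x}f(y)$. Including the site $x$, the two conditional densities therefore differ by at most $5$ in $\ell^1$. For every value of $V(x)$ the density is a mixture of these two, which gives (1).

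The same argument applies to the site $*$ of Remark \ref{test}, with $n+1$ particles. It shows that $\|\rho_{n,V+\beta g^*(\cdot-y)}-\rho_{n+1,V}\|_1\le4$ for all $y$ and $V$. Hence adding $\beta g^**(\delta_y-\delta_{y'})$ to any field changes the density by at most $8$. By iteration, adding $\beta g^**q$ changes it by at most $4\|q\|_1$, for every finitely supported integer-valued $q$ with sum zero. Let $m_0$ be a common denominator of the conductances of $L^*$, and take $q=-m_0L^*F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The polynomial $Z_n$ is homogeneous. Multiply the fugacities by $w^{1/2}$ on $D$ and by $w^{-1/2}$ off $D$. Theorem \ref{LY} then shows that $\E w^{N_D}$ has no zero $w\ne0$ with $|\arg w|\le2\pi/3$. So all its zeros have nonpositive real part. As observed in \cite{LPRS}, it is then a product of polynomials of degree at most $2$ with nonnegative coefficients. This proves (1).

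Let $\phi(t)=\log\E e^{tN_D}$. The third cumulant of a variable with values in $[0,2]$ is at most twice its variance in modulus. Applying this to the tilted summands gives $|\phi'''|\le2\phi''$, and thus
\begin{equation}\label{harnack}
e^{-2|t|}\,\V(N_D)\le\phi''(t)\le e^{2|t|}\,\V(N_D),\qquad t\in\R .
\end{equation}
Hence, for $1\le a_m\ll\sigma_m$ and $\theta\in\R$,
$$
\frac1{a_m^2}\log\E\exp\Bigl(\theta a_m\frac{N_D-\E N_D}{\sigma_m}\Bigr)\longrightarrow\frac{\theta^2}2 .
$$
The case $a_m=1$ gives the CLT. For $a_m\to\infty$ the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} gives the MDP. This proves (3).

For (2), take $F=1_D$ in Lemma \ref{screen}(2). Since $L^*$ has finite range, $\|L^*1_D\|_1\le C|\partial D|$. Therefore $\phi'(\beta m_0)-\phi'(0)\le C|\partial D|$, and \eqref{harnack} gives the bound on the variance. This bound holds for every field, so $\phi''(t)\le C|\partial D|/\beta$ for all real $t$. The tail estimate follows from the exponential Chebyshev inequality.
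\end{proof}

\section{Moderate deviations for the one-component plasma}

It remains to bound the variance from below and to treat the cubic regime. Both rest on an approximate Poisson--Boltzmann equation and a maximum principle.

Let $H(S)=\sum_{x\in S}V(x)+\beta\sum_{\{x,y\}\subset S}v(x,y)$. For distinct $x,y\in\Lambda$ let $\mathcal A_{xy}$ be the event $\{x\in S,\ y\notin S\}$. With $T=S\setminus\{x,y\}$, put $\Delta_{xy}=H(T\cup\{y\})-H(T\cup\{x\})$.

\begin{lemma}\label{PB}
Let $V$ be arbitrary and $\Phi=V+\beta g^**\rho_{n,V}$. Then
$$
\Bigl|\log\frac{P(\mathcal A_{xy})}{P(\mathcal A_{yx})}+\Phi(x)-\Phi(y)\Bigr|\le C
$$
and $\E\bigl[\,|\Delta_{xy}|\,\big|\,\mathcal A_{xy}\bigr]\le|\Phi(x)-\Phi(y)|+C$.
\end{lemma}

\begin{proof}
Let $\nu$ and $\nu'$ be the laws of $T$ given $\mathcal A_{xy}$ and $\mathcal A_{yx}$. By Lemma \ref{screen}(1), both conditional densities are within $10$ of $\rho_{n,V}$ in $\ell^1$. The kernel $g^*$ is bounded and $v-g^*$ has bounded absolute row sums. So under both laws the mean of $\Delta_{xy}$ is $\Phi(y)-\Phi(x)+O(1)$. Now
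$$
\log\frac{d\nu}{d\nu'}=\Delta_{xy}-\log\frac{P(\mathcal A_{xy})}{P(\mathcal A_{yx})}
$$
has nonnegative mean under $\nu$ and nonpositive mean under $\nu'$. This gives the first claim, and shows that the mean under $\nu$ is $O(1)$. The negative part of $\log(d\nu/d\nu')$ has mean at most $1$ under $\nu$, which gives the second claim.
\end{proof}

\begin{lemma}\label{maxp}
Let $q\ne0$ be finitely supported with sum zero. Then $g^**q$ attains its maximum over $\Z^d$ at a point where $q>0$, and its minimum at a point where $q<0$.
\end{lemma}

\begin{proof}
Let $M$ be the maximum of $g^**q$ on $\{q>0\}$, and let $f=(g^**q-M)_+$. By \eqref{dense} we may sum by parts, so the Dirichlet form of $g^**q$ and $f$ equals $\la q,f\ra\le0$. It is also at least the Dirichlet energy of $f$. So $f$ is constant, and hence zero. For the minimum, replace $q$ by $-q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{JLM}]
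We drop the index $R$ from $\Lambda$, $D$, $A$ and $k$, and put $\alpha_R=n_R/|\Lambda|$. Constants may now depend on $\alpha$, $\beta$ and $\Omega$. With $V$ as in \eqref{ocp}, let $\rho^t$ be the density in the field $V-t1_D$, and put
$$
q^t=\rho^t-\alpha_R1_\Lambda,\qquad u^t=\beta\,g^**q^t .
$$
For this field, the function $\Phi$ of Lemma \ref{PB} is $u^t-t1_D+O(1)$.

{\it Step 1: The Gaussian regime.}
Let $t=0$. If $q^0\ne0$, then by Lemma \ref{maxp} the maximum and the minimum of $u^0$ are attained at points $x,y\in\Lambda$ with $\rho^0(x)>\rho^0(y)$. This means $P(\mathcal A_{xy})>P(\mathcal A_{yx})$. By Lemma \ref{PB}, the oscillation of $\Phi$ is $O(1)$. The latter is also true if $q^0=0$.

Hence all ratios $P(\mathcal A_{xy})/P(\mathcal A_{yx})$ are bounded. So are all ratios $\rho^0(x)/\rho^0(y)$ and $(1-\rho^0(x))/(1-\rho^0(y))$. Averaging over $y$ gives $c\le\rho^0\le1-c$ on $\Lambda$. Conditioning on $x\in S$ gives a gas on $\Lambda\setminus\{x\}$ whose function $\Phi$ differs by $O(1)$, by Lemma \ref{screen}(1). The same reasoning therefore applies to it. Consequently
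\begin{equation}\label{swap}
P(\mathcal A_{xy})\ge c,\qquad\E\bigl[\,|\Delta_{xy}|\,\big|\,\mathcal A_{xy}\bigr]\le C\qquad\text{for all }x\ne y\text{ in }\Lambda .
\end{equation}

Choose at least $|\partial D|/(4d)$ vertex-disjoint bonds $e=(x_e,y_e)$ of $\partial D$, with $x_e\in D$. Condition on the configuration off these bonds, and on the number of particles on each of them. For a bond carrying one particle, let $s_e=1$ if $x_e$ is occupied and $s_e=-1$ otherwise. Then $N_D=\frac12\sum_es_e+\text{const}$.

Regard $s$ as a flow. By Thomson's principle, $0\le\la\dv s,g^**\dv s\ra\le C|s|^2$. Moreover $v-g^*$ is a bounded operator on $\ell^2$. Since $|s|^2$ is constant, the conditional law of $s$ is proportional to $\exp(\la h,s\ra+\frac12\la s,Bs\ra)$, for some $h$ and some positive definite $B$ with $\|B\|\le C$.

Given $s$, let $\xi$ be Gaussian with mean $Bs$ and covariance $B$. Given $\xi$, the $s_e$ are independent, with fields $h_e+\xi_e$. Therefore
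$$
\V(N_D)\ge\frac14\,\E\sum_e\cosh^{-2}(h_e+\xi_e),
$$
the sum running over the singly occupied bonds. Given $s$, the variable $h_e+\xi_e$ is Gaussian with mean $\frac12\Delta_{x_ey_e}+B_{ee}s_e$ and variance $B_{ee}$. By \eqref{swap}, every chosen bond contributes at least $c$. Together with Theorem \ref{main}(2), this shows that $\sigma_R^2$ is of exact order $R^{d-1}$. The first regime now follows from Theorem \ref{main}(3).

{\it Step 2: An equation for the tilted density.}
Let $t\in\beta m_0\Z$ with $1\ll t\ll R^2$. Put $\ell=\sqrt{t/\beta}$, so that $1\ll\ell\ll R$. Let $s(x)$ be the signed distance from $x$ to the boundary of $R\Omega$, positive inside, divided by $\ell$.

Call a smooth function $F:\R\to[0,1]$ a {\it profile} if it equals $0$ near $-\infty$ and $1$ near $+\infty$. For a profile, $L^*F(s)$ is supported in a shell of $O(A\ell)$ points of $\Lambda$. Taylor's formula gives, uniformly,
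\begin{equation}\label{taylor}
\ell^2L^*F(s)=-F''(s)+o(1).
\end{equation}
Also, $\sum_x\psi(s(x))=A\ell\,(\int\psi+o(1))$ for bounded, piecewise continuous $\psi$ of compact support.

Apply Lemma \ref{screen}(2) to the integer part of $tF(s)/(\beta m_0)$, for any fixed profile $F$. Then correct the field on the shell, one site at a time, by Lemma \ref{screen}(1). This gives $\|\rho^t-\rho^0\|_1=O(A\ell)=o(|\Lambda|)$. So $\rho^t$ is bounded away from $0$ and $1$ on at least half of $\Lambda$.

Given $x,x'\in\Lambda$, Lemma \ref{screen}(1) then provides a site $y$ whose density stays bounded away from $0$ and $1$ after conditioning on either state of $x$, or on either state of $x'$. Apply Lemma \ref{PB} to the pairs $(x,y)$ and $(x',y)$. We find that there is a number $\mu=\mu(R,t)$ with
\begin{equation}\label{logit}
\log\frac{\rho^t}{1-\rho^t}=t1_D-(u^t-\mu)+O(1)\qquad\text{on }\Lambda .
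\end{equation}

{\it Step 3: The double layer.}
Put $\lambda=\sqrt{2\alpha(1-\alpha)}$, $s_-=-\lambda/\alpha$ and $s_+=\lambda/(1-\alpha)$. Let $F_\alpha$ be the $C^1$ function with
$$
F_\alpha=0\text{ on }(-\infty,s_-],\qquad F_\alpha''=\alpha\text{ on }(s_-,0),
$$
$$
F_\alpha''=\alpha-1\text{ on }(0,s_+),\qquad F_\alpha=1\text{ on }[s_+,\infty).
$$
This is the potential of a double layer, as in the heuristics of \cite{JLM}. We claim that
\begin{equation}\label{layer}
\sup_{\Z^d}|u^t-\mu-tF_\alpha(s)|=o(t).
\end{equation}

Fix a small $\epsilon>0$. Shift $F_{\alpha-\epsilon}$ slightly to the left and mollify it. This gives a profile $F$ with $\|F-F_\alpha\|_\infty\le C\epsilon$ such that
$$
\alpha-F''\ge\epsilon\ \text{ on }\R,\qquad\alpha-F''=1+\epsilon\ \text{ on }\{s\ge0:F(s)<1-\epsilon\}.
$$
We have $u^t-tF(s)=\beta g^**(q^t-\ell^2L^*F(s))$. By Lemma \ref{maxp} and \eqref{taylor}, this function attains its maximum at some $x\in\Lambda$ with $\rho^t(x)\ge\alpha-F''(s(x))-o(1)$.

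Since $\rho^t(x)\le1$, we must have $1_D(x)\le F(s(x))+\epsilon$. Since $\rho^t(x)\ge\epsilon/2$, equation \eqref{logit} gives $u^t(x)-\mu\le t1_D(x)+O_\epsilon(1)$. Hence $u^t-\mu-tF(s)\le\epsilon t+O_\epsilon(1)$ everywhere. The lower bound follows in the same way at the minimum, using $F_{\alpha+\epsilon}$ shifted to the right. This proves \eqref{layer}.

{\it Step 4: The cubic regime.}
By \eqref{logit} and \eqref{layer}, $\rho^t\to1$ uniformly on $\{0<s\le s_+/2\}$. Let $\chi$ be a profile equal to $0$ on $(-\infty,0]$ and to $1$ on $[s_+/2,\infty)$. Summation by parts, \eqref{taylor} and \eqref{layer} give
\begin{align*}
\la1_D,q^t\ra&=\la1_D-\chi(s),q^t\ra+\beta^{-1}\la L^*\chi(s),u^t-\mu\ra\\
&=A\ell\Bigl((1-\alpha)\int_0^{s_+}(1-\chi)-\int_\R\chi''F_\alpha+o(1)\Bigr)=A\ell\,(\lambda+o(1)),
\end{align*}
because $-\int\chi''F_\alpha=-\int\chi F_\alpha''=(1-\alpha)\int_0^{s_+}\chi$. By Step 1, $\la1_D,q^0\ra=\beta^{-1}\la L^*1_D,u^0\ra=O(A)$. So $\phi(t)=\log\E e^{tN_D}$ satisfies
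$$
\phi'(t)-\phi'(0)\sim\lambda A\sqrt{t/\beta}\qquad(1\ll t\ll R^2).
$$
The restriction $t\in\beta m_0\Z$ is removed by the monotonicity of $\phi'$. Exchanging particles and holes turns the plasma into the plasma of density $1-\alpha_R$, and leaves $\lambda$ unchanged. This gives the corresponding statement for negative $t$.

Finally let $R^{d-1}\ll k\ll R^d$. Integrating the monotone function $\phi'$, we obtain for every $\theta\in\R$
$$
\frac{A^2}{k^3}\log\E\exp\Bigl(\theta\frac{k^2}{A^2}(N_D-\E N_D)\Bigr)\longrightarrow\frac{2\lambda}{3\sqrt\beta}\,|\theta|^{3/2}.
$$
The limit is differentiable. By the G\"artner--Ellis theorem, $(N_D-\E N_D)/k$ satisfies an MDP with speed $k^3/A^2$ and rate function
$$
I(x)=\frac{\beta|x|^3}{3\lambda^2}=\frac{\beta|x|^3}{6\alpha(1-\alpha)} .
$$
This is the second regime.
\end{proof}

\end{document}
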